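\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal S}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\pred}[1]{\mathbf 1_{\{#1\}}}

\title{Concentration of Measure from Pairwise Influences:\\ the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much concentration follows from pairwise information about dependent random variables. If a measure on $\X^n$ is spectrally independent with constant $C$, then Hamming-Lipschitz functions have tails $2\exp(-c\,t^{C+1}/n^C)$, with $c$ depending only on $C$. No other assumption is needed, and the bound extends to all weighted Hamming metrics. The exponent is optimal for every integer $C$. We also show that bounded total influence, a stronger hypothesis, implies neither Gaussian concentration nor bounded martingale differences.
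\end{abstract}

\section{Introduction}
\subsection{Background}
Kontorovich \cite{kont} bounded the maximum of a linear functional over the Lipschitz functions of a weighted Hamming metric, and deduced Gaussian concentration from a bound on the matrix of $\eta$-mixing coefficients; see also \cite{kr,marton,samson}. The $(i,j)$ entry of that matrix records the effect of $X_i$ on the joint law of the whole block $(X_j,\ldots,X_n)$. If one tests the same linear program on additive functions only, one sees just the effect of $X_i$ on each single $X_j$. How much concentration do these pairwise quantities guarantee?

Bounding them in every conditional measure is the hypothesis now called \emph{spectral independence} \cite{alo,fgyz}. It has a parameter $C\geq1$, equal to $1$ for product measures. It is known to give Gaussian concentration in the presence of further structure, such as a Markov field of bounded degree with marginals bounded below \cite{clv}; see \cite{degfree} for recent work on removing the degree bound. For sums and related special functions, tail bounds under hypotheses of this type appear in \cite{kks,dh,hdx}. Dikstein and Hopkins \cite{dh} also treat all Lipschitz functions, under the stronger trickling-down condition.

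In general, the local-to-global method gives a spectral gap of order $n^{-C}$ \cite{al}, and a modified log-Sobolev constant of that order if the hypothesis survives all external fields \cite{ajkpv}. These control deviations of size $n^{C/2}$, which says nothing once $C\geq2$. The earlier result closest to ours is due to Eldan and Shamir \cite{es}: on the binary cube, a covariance bound under all external fields implies that Lipschitz functions have variance $O(n^{2-c})$.

We prove that spectral independence alone confines Lipschitz functions to a window of width $n^{C/(C+1)}$, with tail exponent $C+1$ (Corollary~\ref{cor:conc}). The corresponding bound on the linear program is Theorem~\ref{thm:lp}. Section~\ref{sec:opt} contains two converses. The first shows that the exponent is exact for integer $C$. The second shows that the theorem of \cite{kont} fails by a power of $n$ if its mixing matrix is replaced by the matrices of single-coordinate influences, even when these have bounded row and column sums in every conditional measure.

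\subsection{Notational conventions}
The alphabet $\X$ is finite, and $X=(X_1,\ldots,X_n)$ has law $\mu$ on $\X^n$. A \emph{pinning} $\tau$ assigns values to some of the coordinates and has positive probability; the other coordinates are \emph{free}. The empty pinning is allowed. Conditioning on $\tau$ is shown by a superscript, and $\mu_i^\tau$ is the conditional law of $X_i$. Adding the assignment $X_i=a$ to $\tau$ gives $\tau+ia$. Relative entropy is written $D(\nu\Vert\mu)$.

Weights $w_i$ are positive. Our hypotheses do not depend on the order of the coordinates, so we always arrange that $w_1\geq\cdots\geq w_n$.

\section{Linear programming inequality}
We use the following definitions; the first two come from \cite{kont}.
\begin{enumerate}
\item The weighted Hamming metric is $d_w(x,y)=\sum_iw_i\pred{x_i\neq y_i}$.
\item For probability measures $\mu,\nu$, the norm $\nrm{\nu-\mu}_{\Phi,w}$ is the maximum of $\E_\nu f-\E_\mu f$ over all $f:\X^n\to\RR$ that are $1$-Lipschitz for $d_w$.
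\item The measure $\mu$ is \emph{$C$-spectrally independent}, where $C\geq1$, if
\begin{equation}\label{eq:si}
\Var^\tau\Big(\sum_ig_i(X_i)\Big)\leq C\sum_i\Var^\tau g_i(X_i)
\end{equation}
for all pinnings $\tau$ and all $g_i:\X\to\RR$.
\item The \emph{influence matrix} $\Theta^\tau$ is indexed by the free coordinates. It has zero diagonal, and
\[
\Theta^\tau_{ij}=\max_{a,b\in\operatorname{supp}\mu_i^\tau}\big\Vert\mu_j^{\tau+ia}-\mu_j^{\tau+ib}\big\Vert_{\rm TV},\qquad i\neq j.
\]
The \emph{total influence} of $\mu$ is $\max_{\tau,i}\sum_j\Theta^\tau_{ij}$.
\item For $u\geq0$,
\[
B(u)=\sum_{i=1}^nw_i\min\big\{1,(u/i)^{1/(C+1)}\big\}.
\]
\end{enumerate}

\begin{rem}\label{rem:infl}
Condition (\ref{eq:si}) holds with $C=1+\max_\tau\nrm{\Theta^\tau}$, for either the $\ell_2$ or the $\ell_\infty$ operator norm \cite{fgyz}. Indeed, if $\lambda\geq1$ is the best constant for a given $\tau$, a centered extremal family satisfies $(\lambda-1)g_i=\sum_{j\neq i}\E^\tau[g_j\mid X_i]$. Hence $(\lambda-1)\osc g_i\leq\sum_j\Theta_{ij}^\tau\osc g_j$, with oscillations taken over the supports.

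We shall also use (\ref{eq:si}) in its dual form
\begin{equation}\label{eq:dual}
\sum_i\Var^\tau\big(\E^\tau[Z\mid X_i]\big)\leq C\Var^\tau Z,
\end{equation}
where $Z$ may involve additional randomness. To see it, put $g_i=\E^\tau[Z\mid X_i]$, note that the left side equals $\Cov^\tau(Z,\sum_ig_i)$, and apply Cauchy--Schwarz.
\end{rem}

Our bound on the linear program is
\begin{thm}\label{thm:lp}
If $\mu$ is $C$-spectrally independent, then for all weights $w$ and all $\nu\ll\mu$,
\[
\nrm{\nu-\mu}_{\Phi,w}\leq150\,C^{3/2}B\big(1+D(\nu\Vert\mu)\big).
\]
\end{thm}

\begin{rem}
We reveal coordinates at random times and follow the conditional variance, as in the local-to-global method \cite{al,ce}, but leave a carefully chosen fraction of them hidden. As in Marton's argument \cite{marton}, we then steer the process into a given set and pay for the steering with entropy. The obstacle is that very unlikely symbols can move conditional means by much more than (\ref{eq:si}) controls. We therefore refuse to reveal them. This makes the entropy grow, and the proof succeeds because it grows at a rate strictly below $C$, while our variance bound decays at rate $C$.
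\end{rem}

For the rest of the section $\mu$ is $C$-spectrally independent. The strict gap between the two rates comes from the constant in the next lemma. Put $\eta=C-1$ and $h(z)=-\eta^{-1}\log(1-\eta z)$ on $[0,1/\eta)$. For $\eta=0$ this means $h(z)=z$ on $[0,\infty)$. In both cases $h'=e^{\eta h}$.

\begin{lem}\label{lem:gen}
For every pinning $\tau$ and all functions $z_i:\X\to[0,1/\eta)$,
\[
\log\E^\tau\prod_{i\text{ free}}\big(1+z_i(X_i)\big)\leq\sum_{i\text{ free}}\E^\tau h(z_i(X_i)).
\]
\end{lem}
\begin{proof}
We induct on the number of free coordinates; with none there is nothing to prove. Let $\Lambda(z)$ be the left side minus the right, as a function of the values $z_i(a)$ with $\mu_i^\tau(a)>0$. It tends to $-\infty$ when the largest of them tends to $1/\eta$, so it has a maximizer $z$. We may assume $z\neq0$. Write $h_i=h\circ z_i$.

If $z_i(a)>0$, the derivative of $\Lambda$ in this variable vanishes, which says that
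\[
\log\E^{\tau+ia}\prod_{j\neq i}(1+z_j)=\log\E^\tau\prod_j(1+z_j)+\eta h_i(a).
\]
By induction the left side is at most $\sum_{j\neq i}\E^{\tau+ia}h_j$. Since $h_i\geq0$, it follows that
\[
\Lambda(z)\leq\sum_{j\neq i}\big(\E^{\tau+ia}h_j-\E^\tau h_j\big)-\eta h_i(a).
\]
Multiply by $\mu_i^\tau(a)h_i(a)$, which vanishes when $z_i(a)=0$, and sum over $i$ and $a$:
\[
\Lambda(z)\sum_i\E^\tau h_i\leq\sum_{i\neq j}\Cov^\tau(h_i,h_j)-\eta\sum_i\E^\tau h_i^2.
\]
The right side is nonpositive by (\ref{eq:si}).
\end{proof}

Set
\[
\gamma=C-\tfrac18,\qquad R=32C^2.
\]
For $A\subset\X^n$, a pinning $\tau$ with $\mu^\tau(A)>0$, and $i$ free, define
\begin{equation}\label{eq:rho}
H(\tau)=-\log\mu^\tau(A),\qquad r_i(a)=\frac{\mu^{\tau+ia}(A)}{\mu^\tau(A)},\qquad\rho_i=\sum_{a:\,r_i(a)>R}\mu_i^\tau(a)r_i(a).
\end{equation}
By Bayes' rule, $r_i\mu_i^\tau$ is the law of $X_i$ given $\tau$ and $A$.

\begin{lem}\label{lem:rare}
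$\sum_i\rho_i\leq\gamma H(\tau)$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:gen} to $z_i=z\pred{r_i>R}$ with $z=1/(C-\frac34)$. Restricting the expectation on the left to $A$ and using Jensen's inequality gives
\[
-H(\tau)+\log(1+z)\sum_i\rho_i\leq\frac{h(z)}R\sum_i\rho_i.
\]
Here $\log(1+z)\geq2z/(2+z)=1/(C-\frac14)$ and $h(z)\leq z/(1-\eta z)=4$. Finally, $1/(C-\frac14)-1/(8C^2)\geq1/\gamma$.
\end{proof}

Next we construct the martingale. Fix $u\geq1$ and a function $f$ that is $1$-Lipschitz for $d_w$. Abbreviate $B=B(u)$ and put
\[
\theta_i=\min\{1,(u/i)^{1/(C+1)}\},\qquad T_i=-\log\theta_i,\qquad T=T_n.
\]
Let $F(\tau)$ be the minimum of $f$ over all words in $\X^n$ that extend $\tau$. For any such word $x$,
\begin{equation}\label{eq:F}
f(x)-\sum_{i\text{ free}}w_i\leq F(\tau)\leq f(x),\qquad 0\leq F(\tau+ia)-F(\tau)\leq w_i.
\end{equation}

Give each coordinate an independent exponential clock of rate $1$, and let $U_t$ be the set of coordinates whose clocks have not rung by time $t$. Call $i\in U_t$ \emph{active} if $t<T_i$. In the \emph{unsteered process}, $X_i$ is revealed if its clock rings while $i$ is active. Thus it stays hidden with probability $\theta_i$.

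A \emph{state} is a pair $(\tau,U)$, where $U$ is a set of free coordinates of $\tau$. Started from this state at time $t$, the unsteered process ends with $F$ equal to
\[
Z=F(\tau\cup X_J).
\]
Here $X\sim\mu^\tau$, and independently $J$ contains each active $i\in U$ with probability $1-e^{-(T_i-t)}$, independently over $i$. Let $M_t(\tau,U)$ and $V_t(\tau,U)$ be the mean and variance of $Z$. Define
\[
d_i(a)=M_t(\tau+ia,U\setminus\{i\})-M_t(\tau,U),\qquad
\sigma_t^2(\tau,U)=\sum_{i\text{ active}}\sum_a\mu_i^\tau(a)d_i(a)^2.
\]
Along the unsteered process $M_t$ is a martingale with jumps $d_i(a)$ at rates $\mu_i^\tau(a)$. Consequently, apart from the finitely many times $T_i$,
\begin{equation}\label{eq:back}
\partial_tM_t=-\sum_{i\text{ active}}\sum_a\mu_i^\tau(a)d_i(a),
\end{equation}
and along that process $\frac d{dt}\E V_t=-\E\sigma_t^2$.

\begin{lem}\label{lem:var}
Let $\tau_t$ be arbitrary random pinnings such that $(\tau_t,U_t)$ is always a state. Then
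\[
\int_0^Te^{\gamma t}\,\E\sigma_t^2(\tau_t,U_t)\,dt\leq81\,CB^2/u.
\]
\end{lem}
\begin{proof}
For active $i$ we have
\[
d_i(a)=\big(\E[Z\mid X_i=a]-\E Z\big)+\E\big[F(\tau\cup X_{J\cup\{i\}})-Z\bigm|X_i=a\big].
\]
By (\ref{eq:F}) the last term lies in $[0,w_ie^{-(T_i-t)}]$. With $b_i=\theta_iw_i$, inequality (\ref{eq:dual}) therefore yields
\begin{equation}\label{eq:sigma}
\sigma_t\leq\sqrt{CV_t}+\zeta_t(U),\qquad\zeta_t(U)^2=e^{2t}\sum_{i\in U,\ T_i>t}b_i^2.
\end{equation}

Run the unsteered process from a fixed state $(\tau,U)$ at time $t$. For $s\in[t,T]$ set $y(s)=e^{Cs}\E V_s$ and $g(s)^2=e^{Cs}\E\zeta_s^2$. Then $y(T)=0$, and (\ref{eq:sigma}) gives $-y'\leq2\sqrt{Cy}\,g+g^2$. So $y^*=\max y$ satisfies $y^*\leq2\sqrt{Cy^*}\int g+\int g^2$, whence
\[
e^{Ct}V_t(\tau,U)\leq4C\Big(\int_t^Tg\Big)^2+2\int_t^Tg^2.
\]
The right side depends on $U$ but not on $\tau$. When $U=U_t$ is random, the mean of $g(s)^2$ is
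\[
\Gamma(s)^2=e^{(C+1)s}\sum_{i:\,T_i>s}b_i^2.
\]
Minkowski's inequality now shows that, whatever $\tau_t$ may be,
\begin{equation}\label{eq:EV}
e^{Ct}\E V_t(\tau_t,U_t)\leq4C\Big(\int_0^T\Gamma\Big)^2+2\int_0^T\Gamma^2.
\end{equation}

Substitute $j=ue^{(C+1)s}$, so that $T_i>s$ exactly when $i>j$. The $b_i$ are nonincreasing with sum $B$, so $ib_i\leq B$ and
\[
\int_0^T\Gamma^2\leq\frac{\sum_iib_i^2}{(C+1)u}\leq\frac{B^2}{2u}.
\]
Moreover,
\[
\int_0^T\Gamma\leq\frac1{(C+1)\sqrt u}\int_0^\infty\Big(\frac1j\sum_{i>j}b_i^2\Big)^{1/2}dj\leq\frac{2B}{(C+1)\sqrt u}.
\]
For the last step, the integral in $j$ is a sublinear function of $b$ and is at most $2m$ when $b$ is the indicator of $\{1,\ldots,m\}$; our $b$ is a nonnegative combination of such indicators.

Thus (\ref{eq:EV}) is at most $5B^2/u$, and (\ref{eq:sigma}) gives $e^{Ct}\E\sigma_t^2\leq10CB^2/u+2\Gamma(t)^2$. Multiply by $e^{-t/8}$ and integrate.
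\end{proof}

Theorem~\ref{thm:lp} will be deduced from
\begin{thm}\label{thm:set}
If $f$ is $1$-Lipschitz for $d_w$, $u\geq1$ and $\mu(A)\geq e^{-u}$, then
\[
\min_Af\leq\E_\mu f+75\,C^{3/2}B(u).
\]
\end{thm}
\begin{proof}
Define a \emph{steered process} $(\tau_t,U_t)$, using the same clocks and starting from the empty pinning. When the clock of an active coordinate $i$ rings, draw a symbol $a$ from $r_i\mu_i^\tau$, where $\tau$ is the current pinning. If $r_i(a)\leq R$, pass to $\tau+ia$. Otherwise leave $\tau$ unchanged and say that $i$ is \emph{discarded}. Note that $\mu^{\tau_t}(A)>0$ at all times. All expectations in the three steps below refer to this process.

\emph{Entropy.} Put
\[
G_i=\sum_{a:\,r_i(a)\leq R}\mu_i^\tau(a)\big(r_i\log r_i-r_i+1\big)(a)+\mu_i^\tau(r_i>R),\qquad G=\sum_{i\text{ active}}G_i\geq0.
\]
When an active clock $i$ rings, the expected increment of $H$ is
\[
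-\sum_{a:\,r_i(a)\leq R}\mu_i^\tau(a)r_i(a)\log r_i(a)=\rho_i-G_i.
\]
By Lemma~\ref{lem:rare}, $\frac d{dt}\E H\leq\gamma\E H-\E G$. Since $H\geq0$ and its initial value is at most $u$,
\begin{equation}\label{eq:ent}
\E H(\tau_t)\leq ue^{\gamma t},\qquad\int_0^Te^{-\gamma t}\,\E G\,dt\leq u.
\end{equation}

\emph{Drift.} Let $\psi_i=r_i\pred{r_i\leq R}-1$. On $[0,R]$ we have $r\log r-r+1\geq(r-1)^2/(2R)$, so $\sum_a\mu_i^\tau(a)\psi_i(a)^2\leq2RG_i$. By (\ref{eq:F}), discarding a coordinate cannot increase $M_t$. Together with (\ref{eq:back}) this gives
\[
\frac d{dt}\E M_t\leq\E\sum_{i\text{ active}}\sum_a\mu_i^\tau(a)\psi_i(a)d_i(a)\leq\E\big[\sqrt{2RG}\,\sigma_t\big].
\]
We have $M_0\leq\E_\mu f$ and $M_T=F(\tau_T)$. By Cauchy--Schwarz, (\ref{eq:ent}) and Lemma~\ref{lem:var},
\begin{equation}\label{eq:drift}
\E F(\tau_T)\leq\E_\mu f+\sqrt{2Ru}\,\sqrt{81CB^2/u}=\E_\mu f+72\,C^{3/2}B.
\end{equation}

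\emph{Hidden coordinates.} Those whose clocks ring too late have expected total weight $\sum_i\theta_iw_i=B$. A coordinate active at time $t$ has index greater than $j=ue^{(C+1)t}$. By Lemma~\ref{lem:rare} and (\ref{eq:ent}), the discarded coordinates (there are none if $u\geq n$) have expected total weight at most
\[
\int_0^TCue^{Ct}w_{\lfloor j\rfloor+1}\,dt\leq\int_u^n(u/j)^{1/(C+1)}w_{\lfloor j\rfloor+1}\,dj\leq2B,
\]
where we used $\lfloor j\rfloor+1\leq2j$. Some word of $A$ extends $\tau_T$, so (\ref{eq:F}) gives $\min_Af\leq\E F(\tau_T)+3B$. Combine this with (\ref{eq:drift}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $K=75C^{3/2}$ and let $f$ be $1$-Lipschitz. Theorem~\ref{thm:set} applied to the event below shows that
\begin{equation}\label{eq:tail}
\mu\{f-\E_\mu f>KB(u)\}\leq e^{-u},\qquad u\geq1.
\end{equation}
Let $Y(x)$ be the least $u\geq1$ with $f(x)-\E_\mu f\leq KB(u)$; it is at most $n$. Then $\E_\mu e^{Y/2}\leq e^{1/2}+e^{-1/2}\leq e$. The variational formula for entropy gives $\E_\nu Y\leq2(1+D)$, where $D=D(\nu\Vert\mu)$. The function $B$ is concave and nondecreasing with $B(0)=0$, so
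\[
\E_\nu f-\E_\mu f\leq KB(\E_\nu Y)\leq2KB(1+D).\qedhere
\]
\end{proof}

\section{Applications to concentration of measure}
In \cite{kont} the deviations of a Lipschitz function are measured by $\nrm w_2$. Here that role passes to the Lorentz norm of index $1+1/C$,
\[
\nrm w_{(C)}=\sum_{i=1}^nw_i\,i^{-1/(C+1)}.
\]

\begin{cor}\label{cor:conc}
Let $\mu$ be $C$-spectrally independent; for instance, let $C=1+\max_\tau\nrm{\Theta^\tau}_2$. If $f$ is $1$-Lipschitz for $d_w$, then for all $t>0$,
\[
\P\{|f-\E f|>t\}\leq2\exp\bigg(-\frac12\Big(\frac t{75\,C^{3/2}\nrm w_{(C)}}\Big)^{C+1}\bigg).
\]
For $w_i\equiv1$ the right side is at most $2\exp(-c\,t^{C+1}/n^C)$, with $c>0$ depending only on $C$.
\end{cor}
\begin{proof}
Write the right side as $2e^{-u/2}$. It exceeds $1$ when $u<1$. For $u\geq1$, apply (\ref{eq:tail}) to $\pm f$ and use $B(u)\leq u^{1/(C+1)}\nrm w_{(C)}$. For unit weights, $\nrm w_{(C)}\leq2n^{C/(C+1)}$.
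\end{proof}

\begin{rem}
In particular, deviations of size $\varepsilon n$ are exponentially unlikely in $n$, uniformly over alphabets and marginals. For a concrete case, nonsymmetric determinantal measures on $\{0,1\}^n$ satisfy (\ref{eq:si}) with $C=2$, being $\frac12$-fractionally log-concave (see \cite[Section 1.1]{ajkpv}). We obtain the tail $2\exp(-ct^3/n^2)$ for them, whereas their modified log-Sobolev constant, of order $n^{-2}$, gives no concentration.
\end{rem}

\section{Optimality}\label{sec:opt}
From now on $w_i\equiv1$.

\subsection{The exponent}
\begin{thm}\label{thm:sharp}
For each integer $C\geq2$ there are $c,K>0$ with the following property. For every $n\geq C$ there is a $C$-spectrally independent measure on $n$ coordinates such that, for every integer $1\leq s\leq cn$, some $1$-Lipschitz $f$ satisfies
\[
\P\{f-\E f\geq s/3\}\geq c\exp\Big(-K\frac{s^{C+1}}{n^C}\log\frac{en}s\Big).
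\]
\end{thm}
So deviations of order $(n^C/\log n)^{1/(C+1)}$ can occur with probability bounded below.

\begin{proof}
Attach independent uniform signs $\xi_e$ to the $N=\binom nC$ subsets $e\subset\{1,\ldots,n\}$ of size $C$, and let $X_i=(\xi_e)_{e\ni i}$. Given a pinning, the undetermined signs remain independent and uniform. Expand the functions $g_i(X_i)$ in Walsh characters of these signs. A nonconstant character occurs for at most $C$ indices $i$, so Cauchy--Schwarz gives (\ref{eq:si}).

Put $Z=\sum_e\xi_e$, $Z_S=\sum_{e\subset S}\xi_e$, $\ell=\log(en/s)$ and $\Delta=2\sqrt{s^{C+1}\ell}$. Let $\mathcal G$ be the event that $|Z_S|\leq\Delta$ for all $S$ of size $s$. There are at most $e^{s\ell}$ such sets, so Hoeffding's inequality gives $\P(\mathcal G^c)\leq2e^{-s\ell}$. Consider
\[
A=\mathcal G\cap\{Z\leq0\},\qquad A'=\mathcal G\cap\{Z>2\Delta\}
\]
as sets of words in the support. Two such words that agree outside $S$ have the same $\xi_e$ for all $e\not\subset S$. Hence $A$ and $A'$ are at Hamming distance greater than $s$.

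We use the standard binomial estimate $\P\{Z>x\}\geq c_0e^{-K_0x^2/N}$ for $0\leq x\leq N/2$, with absolute constants. When $s/n$ is small enough in terms of $C$, we have $2\Delta\leq N/2$ and $4K_0\Delta^2/N\leq s\ell/2$, and $s\ell$ is as large as we please. Then $\P(A)\geq1/3$ and $\P(A')\geq\frac12c_0e^{-4K_0\Delta^2/N}$. Let $f$ be the distance to $A$, truncated at $s$. It has mean at most $2s/3$ and equals $s$ on $A'$.
\end{proof}

\subsection{Bounded total influence}
The preceding measure has total influence $n-1$. The coefficients in \cite{kont} are total variation distances, so one might still hope for Gaussian concentration when the total influence is bounded. This is false.

\begin{thm}\label{thm:infl}
There is an absolute constant $K$ such that the following holds for every $\beta\geq2$ and all sufficiently large $n$. There is an exchangeable measure of full support on some $\X^n$ with total influence at most $K\beta$, and a $1$-Lipschitz $f$ with
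\[
\P\big\{|f-\E f|\geq c_\beta\,n^{\beta/(\beta+1)}\big\}\geq1/3,
\]
where $c_\beta>0$ depends only on $\beta$.
\end{thm}

\begin{rem}
Together with Remark~\ref{rem:infl} and Corollary~\ref{cor:conc}, this shows that for large fixed $L$, the largest fluctuations compatible with total influence $L$ have size $n^{1-\Theta(1/L)}$. Also, some martingale difference of $f$ must reach a constant times $n^{1/2-1/(\beta+1)}$. Changing one pinned symbol can therefore move the conditional law by that much in $\Phi$-norm, while moving all its marginals by only $O(\beta)$ in total. In the terminology of \cite{kks,cz}, $\ell_\infty$-independence does not imply coupling independence.
\end{rem}

The example stores a hidden parameter in many parities, which become readable gradually as coordinates are pinned. Its analysis rests on an occupancy estimate. Below, $K$ denotes absolute constants that may change from line to line.

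Let $\mathcal V$ be a finite set of boxes with probabilities $0<p_v\leq1/10$, and add a box $0$ of probability $p_0=1-\sum_vp_v\geq1/2$. Throw $k$ independent balls, and define
\[
L_k(\varepsilon)=\E\prod_{v\in\mathcal V\text{ empty}}(1+\varepsilon_v),\qquad m_v=\partial_v\log L_k,\qquad\varepsilon\in[-\delta,\delta]^{\mathcal V}.
\]
Since $L_k$ is affine in each variable, $\partial_vm_v=-m_v^2$, and reversing the sign of $\varepsilon_v$ multiplies $L_k$ by $1-2\varepsilon_vm_v$.

\begin{lem}\label{lem:occ}
If $\delta$ is below a suitable absolute constant and $k\max_vp_v^2\leq1$, then
\begin{gather}
K^{-1}e^{-(1+3\delta)kp_v}\leq m_v\leq Ke^{-(1-3\delta)kp_v},\label{eq:m}\\
|\partial_um_v|\leq Kkp_up_vm_um_v\qquad(u\neq v).\label{eq:dm}
\end{gather}
\end{lem}
\begin{proof}
For $W\subset\mathcal V$, give a placement of $k$ balls in $W\cup\{0\}$ the weight
\[
\prod_{\text{balls}}p_{\text{box}}\prod_{v\in W\text{ occupied}}(1+\varepsilon_v)^{-1}.
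\]
Let $Z_k^W$ be the total weight and $Q_k^W$ the normalized law. Let $N_v$ count the balls in $v$, and put $e_v^W(k)=Q_k^W(N_v=0)=Z_k^{W-v}/Z_k^W$. Differentiation gives
\[
m_v=\frac{e_v^{\mathcal V}(k)}{1+\varepsilon_v},\qquad\partial_um_v=\frac{\Cov_{Q_k^{\mathcal V}}(\pred{N_u=0},\pred{N_v=0})}{(1+\varepsilon_u)(1+\varepsilon_v)}.
\]
Under $Q_k^W$, given all the other balls, a ball falls in $v$ with probability between $p_v/2$ and $3p_v$. For $W=\mathcal V$ the bounds improve to $(1\pm3\delta)p_v$, which proves (\ref{eq:m}). For general $W$ we learn that $e_v^W(k)\leq e^{-kp_v/2}$ and that $N_v$ is stochastically dominated by a binomial $(k,3p_v)$ variable.

We claim that for all $W$, $v\in W$ and $k\geq0$,
\begin{equation}\label{eq:step}
\big|\log e_v^W(k+1)-\log e_v^W(k)\big|\leq4p_v.
\end{equation}
Adding one ball shows that
\[
q_k^W:=\frac{Z_{k+1}^W}{Z_k^W}=p_0+\sum_{v\in W}p_v\Big(1-\frac{\varepsilon_v}{1+\varepsilon_v}e_v^W(k)\Big)\geq\frac12.
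\]
Assume (\ref{eq:step}) for indices below $k$. For $1\leq j\leq k$ it gives
\[
|e_v^W(j)-e_v^W(j-1)|\leq Kp_ve^{-jp_v/2}\leq K/j,
\]
so $|q_j^W-q_{j-1}^W|\leq K\delta/j$. Any two of the $q_j^W$ also differ by at most $K\delta$. Therefore $|q_k^W-q_{k-j}^W|\leq K\delta j/k$ for $1\leq j\leq k$. Given $N_v$, the other balls have law $Q_{k-N_v}^{W-v}$, and hence
\[
q_k^W=p_v\Big(1-\frac{\varepsilon_v}{1+\varepsilon_v}e_v^W(k)\Big)+\E\,q_{k-N_v}^{W-v}.
\]
As $\E N_v\leq3kp_v$, we get $|q_k^W-q_k^{W-v}|\leq(1+K\delta)p_v\leq2p_v$; this includes the case $k=0$. The left side of (\ref{eq:step}) equals $|\log(q_k^{W-v}/q_k^W)|$, so the induction is complete.

Finally, $e_v^{\mathcal V}(k)=\E\,e_v^{\mathcal V-u}(k-N_u)$, while the conditional probability that $N_v=0$ given $N_u=0$ is $e_v^{\mathcal V-u}(k)$. By (\ref{eq:step}) their ratio lies between the two numbers $\E e^{\pm4p_vN_u}$, and thus between $e^{\pm Kkp_up_v}$. This proves (\ref{eq:dm}).
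\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infl}]
\emph{The measure.} Let $b=\beta/2$, and let $\delta$ be a small absolute constant divided by $\beta$. Let $s=\lfloor\kappa n^{\beta/(\beta+1)}\rfloor$, with $\kappa=\kappa(\beta)>0$ to be chosen. Put
\[
\mathcal V=\{1,\ldots,\lceil s\log n\rceil\},\qquad p_v=\frac\delta se^{-v/s},\qquad c_v=\delta e^{-bv/s}.
\]
Then $\sum_vp_v\leq\delta$, and for large $n$ Lemma~\ref{lem:occ} applies to all $k\leq n$.

Take $\X=\{0\}\cup(\mathcal V\times\{\pm1\})$, with $p(0)=p_0$ and $p(v,\pm1)=p_v/2$. For a word $x$, let $y_v(x)$ be $-1$ if the symbol $(v,-1)$ occurs an odd number of times, and $+1$ otherwise. Draw $t$ uniformly from $[-1,1]$, and given $t$ let
\[
\P\{X=x\mid t\}=\frac1{L_n(tc)}\prod_{i=1}^np(x_i)\prod_{v\in\mathcal V}\big(1+tc_vy_v(x)\big).
\]
This is normalized: under $p^{\otimes n}$, given the boxes of all the symbols, the $y_v$ of occupied boxes are independent uniform signs. Let $\mu$ be the law of $X$.

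Consider a pinning with $k\geq1$ free coordinates, and let $z_v$ be the parities of its pinned part. Write $\varepsilon_v=tc_vz_v$. By the same observation, the posterior density of $t$ is proportional to $L_k(\varepsilon)/L_n(tc)$.

\emph{An estimate of sums.} Put
\[
\lambda_v=kp_v,\qquad a_v=c_ve^{-(1-4\delta)\lambda_v},\qquad I_k=\sum_vc_v^2e^{-2(1+3\delta)\lambda_v}.
\]
We claim that for large $n$ and all $1\leq k\leq n$,
\begin{equation}\label{eq:sums}
\Big(\max_va_v\Big)\sum_v\lambda_va_v\leq K\beta I_k.
\end{equation}
Let $\lambda_0=\delta k/s$ and $\phi(\lambda)=\lambda^be^{-\lambda}$, and let $\int$ denote integration over $(0,\lambda_0]$ against $d\lambda/\lambda$. Since $c_v=\delta(\lambda_v/\lambda_0)^b$, it suffices to show that
\begin{equation}\label{eq:ints}
\Big(\sup_{(0,\lambda_0]}\phi e^{4\delta\lambda}\Big)\int\lambda\phi e^{4\delta\lambda}\leq Kb\int\phi^2e^{-6\delta\lambda}.
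\end{equation}
Indeed, each sum is within a factor $2$ of $s$ times its integral, uniformly in $k$. The mesh in $\log\lambda$ is $1/s$; the integrands are unimodal, with supremum at most a $\beta$-dependent multiple of their integral; and the omitted range lies below $\min(\lambda_0,1)/s$.

Let $\phi^*=\phi(\lambda^*)$ be the maximum of $\phi$ on $(0,\lambda_0]$. The supremum in (\ref{eq:ints}) is attained at some $\lambda\leq2b$, so it is at most $K\phi^*$. Conditioning a gamma variable to be at most $\lambda_0$ makes it stochastically smaller. Using Jensen's inequality for the second bound, we get
\[
\int\lambda\phi e^{4\delta\lambda}\leq b(1-4\delta)^{-b-1}\int\phi,\qquad\int\phi^2e^{-6\delta\lambda}\geq e^{-6\delta b}\int\phi^2.
\]
Lastly, $\phi^*\phi(\lambda)\leq\phi(\sqrt{\lambda\lambda^*})^2$ integrates to $\phi^*\int\phi\leq2\int\phi^2$. This proves (\ref{eq:ints}).

\emph{The posterior.} We have
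\[
\frac{d^2}{dt^2}\log L_k(\varepsilon)=-\sum_vc_v^2m_v^2+\sum_{u\neq v}c_uc_vz_uz_v\,\partial_um_v.
\]
By (\ref{eq:m}), $\sum_vc_v^2m_v^2$ lies between $I_k/K$ and $K\sum_va_v^2$. By (\ref{eq:dm}) and (\ref{eq:sums}), the second sum has absolute value at most
\[
K\Big(\sum_vp_va_v\Big)\Big(\sum_v\lambda_va_v\Big)\leq K\delta\beta I_k.
\]
Our choice of $\delta$ makes this at most half of $\sum_vc_v^2m_v^2$. When $k=n$, the sum $\sum_va_v^2$ is at most a $\beta$-dependent multiple of $s(s/n)^\beta$. So we can choose $\kappa$ to ensure $|\frac{d^2}{dt^2}\log L_n(tc)|\leq1$.

The negative logarithm of the posterior density thus has second derivative at least $I_k/K-1$, for every $z$. A density on an interval for which this second derivative is at least $\alpha>0$ has variance at most $1/\alpha$ (the Brascamp--Lieb inequality), and here the variance is also at most $1$. Hence
\begin{equation}\label{eq:post}
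\Var(t)\leq K/I_k.
\end{equation}
This also holds for every normalized geometric interpolation between two posteriors with the same $k$.

Now reverse one sign $z_u$. Up to normalization, the posterior is multiplied by $1-2\varepsilon_um_u$. By Lemma~\ref{lem:occ}, the logarithm of this factor has $t$-derivative at most $Kc_um_u(1+\delta\lambda_u)\leq Ka_u$ in absolute value. Along the geometric interpolation, the derivative of the mean of a function is its covariance with this logarithm. By (\ref{eq:post}), the posterior mean of a $1$-Lipschitz function of $t$ therefore changes by at most $Ka_u/I_k$.

\emph{The influences.} Given $t$ and the pinning, a free coordinate has the law $P_\varepsilon$ obtained from $p$ by multiplying the mass of each $(v,-1)$ by $1-2\varepsilon_vm_v$ and normalizing; here $m_v$ is computed with $k-1$ balls. For $E\subset\X$, Lemma~\ref{lem:occ} and the bound $\lambda_vm_v\leq K$ give
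\[
|\partial_uP_\varepsilon(E)|\leq K\sum_vp_v|\partial_u(\varepsilon_vm_v)|\leq Kp_ue^{-(1-4\delta)\lambda_u}.
\]
So reversing $z_u$ at fixed $t$ changes $P_\varepsilon(E)$ by at most $K/k$. As a function of $t$, $P_\varepsilon(E)$ has Lipschitz constant at most $(K/k)\sum_v\lambda_va_v$. After averaging over the posterior, reversing $z_u$ changes the law of a free coordinate, in total variation, by at most
\[
\frac Kk\Big(1+\frac{a_u\sum_v\lambda_va_v}{I_k}\Big)\leq\frac{K\beta}k.
\]
Changing one pinned symbol reverses at most two of the signs $z_u$. Summing over the $k$ free coordinates bounds the total influence by $K\beta$.

\emph{The fluctuations.} The function $f=\frac14\sum_{v\leq s}y_v$ is $1$-Lipschitz. Given $t$, the boxes of the symbols have law $Q_n^{\mathcal V}$ with $\varepsilon=tc$. So all boxes $v\leq s$ are occupied, except with probability at most $s\exp(-\delta n/(2es))=o(1)$. Given $t$ and the boxes, the $y_v$ of occupied boxes are independent with means $tc_v$. It follows that
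\[
\E|f-\omega t|=o(s),\qquad\omega=\tfrac14\sum_{v\leq s}c_v\geq\tfrac14\delta e^{-b}s.
\]
Since $t$ is uniform on $[-1,1]$, $\P\{|f-\E f|\geq\omega/2\}$ tends to $1/2$.
\end{proof}

\begin{rem}
Some questions are not settled here. Theorem~\ref{thm:sharp} leaves a logarithmic gap and identifies the exponent only for integer $C$. The norm $\nrm w_{(C)}$ need not be optimal for every $w$: at $C=1$ it can exceed $\nrm w_2$ by a factor of order $\sqrt{\log n}$. Both examples use alphabets that grow with $n$, and we do not know whether bounded total influence implies Gaussian concentration on a fixed alphabet.
\end{rem}

\end{document}
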